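\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathsf A}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{On the asymptotic expansion of the law of the largest eigenvalues of regular one-cut $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

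\begin{document}
\maketitle

\begin{abstract}
Let $x_1>\dots>x_N$ be a $\beta$-ensemble with fixed $\beta>0$ and a $C^\infty$ potential whose equilibrium measure is supported on one interval and is off-critical. For every fixed $k$, we show that the joint law of the $k$ largest rescaled points has an asymptotic expansion to all orders in $N^{-1/3}$, in total variation. Each term is obtained from the Airy$_\beta$ law by a differential operator with polynomial coefficients. In the conformal coordinate at the edge, and after an explicit affine correction, the first term is an explicit second derivative of order $N^{-2/3}$, and the remainder is $\mathcal O(N^{-4/3})$. The estimates are uniform over compact sets of potentials. They therefore cover both extreme eigenvalues of $\beta$-Jacobi ensembles, however unbalanced, provided that both sample sizes exceed the dimension by a fixed proportion. The proof combines loop equations with an exact Volterra equation that removes one particle.
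\end{abstract}

\section{Introduction}

For $\beta>0$ and a potential $V$ on an interval, the \textit{$\beta$-ensemble} is the random configuration $x_1>\dots>x_N$ with probability density
\begin{equation}\label{e:ensemble}
\frac1{Z}\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^Ne^{-\beta NV(x_i)/2}.
\end{equation}
It describes a log gas at inverse temperature $\beta$. For $\beta=1,2,4$ and suitable $V$, it is also the eigenvalue law of Gaussian, Wishart and Jacobi matrices. For the Gaussian potential, Ram\'irez, Rider and Vir\'ag \cite{RRV} proved that the largest points converge, after rescaling, to the \textit{Airy$_\beta$ process}. Its top point has the Tracy--Widom distribution function $F_\beta$. The same limit holds for general regular potentials; see Deift and Gioev \cite{DG} for $\beta=1,2,4$, and \cite{BEY,KRV,BFG} for all $\beta$. For Jacobi ensembles, see also \cite{HMF,HPZ}.

In applications $N$ is finite, and one needs the size and the shape of the error. Rates of order $N^{-2/3}$ for classical real and complex ensembles were obtained in \cite{Jo08,JM,Ma}, and a first correction term for $\beta=2$ by Choup \cite{Choup}. Bornemann \cite{Bo1,Bo3} found that the corrections for the Gaussian and Laguerre ensembles have a \textit{linear form}: they are combinations of derivatives of $F_\beta$ with polynomial coefficients. He proved this up to a fixed order for $\beta=2$, and derived it from hypotheses for $\beta=1,4$. Liu, Mao and Zhang \cite{LMZ} obtained expansions to all orders for Gaussian-type and Laguerre-type unitary ensembles. Expansions of the edge density of classical ensembles, including some even values of $\beta$ larger than $4$, are studied in \cite{FT,FRS}.

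Our starting point is the work of Didier, Gkogkou, Lopez Santander and McLaughlin \cite{DGLM} on the unbalanced complex Jacobi ensemble of dimension $p$. They measure the largest eigenvalue in the conformal coordinate of their Riemann--Hilbert analysis. Their expansion of its distribution function can be rewritten as
\begin{equation}\label{e:DGLM}
F_2(s)-\widehat C_p\,p^{-2/3}F_2''(s)+\mathcal O(p^{-1}).
\end{equation}
The constant $\widehat C_p$ is expressed through the equilibrium density alone. This suggests that \eqref{e:DGLM} depends neither on the Jacobi weight nor on the determinantal structure, and that it is the first term of an edge universality that holds to all orders.

We establish three results in this direction. They hold for every fixed $\beta>0$ and every smooth, one-cut, off-critical potential.
\begin{itemize}
\item[$(i)$] The joint law of any fixed number of largest points has a complete expansion in total variation. Its terms are derivatives of the Airy$_\beta$ law along the vector fields $\sum_is_i^a\partial_{s_i}$ (Theorem \ref{t:main}).
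\item[$(ii)$] After an explicit affine correction, which is trivial for $\beta=2$, the analogue of \eqref{e:DGLM} holds with an explicit constant and with remainder $\mathcal O(N^{-4/3})$ (Theorem \ref{t:first}).
\item[$(iii)$] The distribution function of the $k$-th largest point has an expansion in linear form, with polynomials that do not depend on $k$ (Corollary \ref{c:linear}).
\end{itemize}
We are not aware of an earlier edge expansion for a general potential with $\beta\ne2$. The results also bear on the three problems raised at the end of \cite{DGLM}: the smallest eigenvalue, the opposite unbalanced regime, and the real case. Example \ref{ex:Jacobi} covers all three, as long as both edges remain soft in the sense of \eqref{e:soft}.

The proof uses two deformations. The first moves the potential to the Gaussian one. It is based on the loop equations of Johansson \cite{Joh}, their iteration by Borot and Guionnet \cite{BG}, and the transport method of Shcherbina \cite{Sh} and of Bekerman, Figalli and Guionnet \cite{BFG}. (For a different use of loop equations at the edge, see Bourgade and Huang \cite{BH}.) This deformation cannot change $N$, so it cannot reach the limit law. The second deformation does change $N$. We add a rank-one spike to the tridiagonal model \cite{DE}, as in Bloemendal and Vir\'ag \cite{BV}, and send it to $-\infty$. This removes a particle at the \textit{opposite} edge. Along the way, the eigenvalue law satisfies a closed Volterra equation (Lemma \ref{l:Volterra}). Both deformations act at the right edge through differential operators, and summing the second over all sizes beyond $N$ leads to the Airy$_\beta$ law. The only result on the Airy$_\beta$ limit that we use is \cite{RRV}.

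Section \ref{s:prelim} contains the definitions and two examples, and Section \ref{s:main} states the main results. Section \ref{s:proofs} derives them from three propositions. Section \ref{s:loop} develops the estimates and exact identities behind these propositions, which are proved in Sections \ref{s:aux} and \ref{s:coeff}. Section \ref{s:conclusion} lists open problems, and the appendix collects technical lemmas.

\section{Preliminaries}\label{s:prelim}

\subsection{Regular potentials: definition and examples}

We write $\lambda(f)=\int f\,d\lambda$. Fix $\delta\in(0,1)$ and put $\cI=[-2-\delta,2+\delta]$ and $\cI'=[-2-\delta/2,2+\delta/2]$. On $[-2,2]$, let
\[
\omega(dx)=\frac{dx}{\pi\sqrt{4-x^2}},\qquad \mu_0(dx)=\frac{\sqrt{4-x^2}}{2\pi}\,dx .
\]
For $f\in C^\infty(\cI)$, set
\[
Df(x,y)=\frac{f(x)-f(y)}{x-y},\qquad \cT f(x)=\int Df(x,y)\,\omega(dy).
\]

\begin{definition}
A potential $V\in C^\infty(\cI)$ is \textit{regular} if $\omega(V')=0$, $\omega(xV')=2$, and $h:=\cT V'$ is positive on $\cI$.
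\end{definition}

This is the usual one-cut, off-critical condition, with the support normalized to $[-2,2]$. Indeed, by Lemma \ref{l:Cheb}(a), $\mu=h\mu_0$ is a probability measure, and
\begin{equation}\label{e:EL}
V'(x)-2\,\mathrm{p.v.}\!\int\frac{\mu(dy)}{x-y}=
\begin{cases}0,&|x|\le2,\\ \operatorname{sgn}(x)\,h(x)\sqrt{x^2-4},&|x|>2.\end{cases}
\end{equation}
Thus $\mu$ is the equilibrium measure of $V$. The Gaussian potential $V_0(x)=x^2/2$ has $h=1$. Throughout, $\cV$ is a compact subset of $C^\infty(\cI)$ consisting of regular potentials, and $\E^V$ refers to \eqref{e:ensemble} on $\cI$.

\begin{example}\label{ex:line}
Let $V\in C^\infty(\R)$ satisfy $\liminf_{|x|\to\infty}V(x)/\log|x|>2$. Suppose that its equilibrium measure is $h\mu_0$ with $h>0$ on $[-2,2]$, and that the variational inequality is strict outside $[-2,2]$. Then $V$ is regular on $\cI$ for small $\delta$. All points lie in $\cI$ with probability $1-\mathcal O(e^{-cN})$ by \cite[Proposition 2.1]{BG}. Hence the results below also hold for the ensemble on $\R$.
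\end{example}

\begin{example}\label{ex:Jacobi}
The $\beta$-Jacobi ensemble has $N=p$ points $\theta_i\in(0,1)$ and weight $\theta^{\beta(n'-p)/2}(1-\theta)^{\beta(m'-p)/2}$, where $m'=m+1-2/\beta$ and $n'=n+1-2/\beta$. For $\beta=1,2$, these are the eigenvalues of $(\mathbf A+\mathbf B)^{-1}\mathbf B$, where $\mathbf A$ and $\mathbf B$ are independent white Wishart matrices with $m$ and $n$ degrees of freedom. Assume only that
\begin{equation}\label{e:soft}
m',n'\ge(1+c)\,p\quad\text{for some fixed }c>0 .
\end{equation}
Put
\[
\lambda_1=\sqrt{\frac{pm'}{n'(m'+n'-p)}},\quad \lambda_2=\sqrt{\frac{pn'}{m'(m'+n'-p)}},\quad
\theta=\frac{n'(m'+n'-p)}{(m'+n')^2}\,(1+\lambda_1x+\lambda_1^2).
\]
Then $1-\theta$ is proportional to $1-\lambda_2x+\lambda_2^2$. Using $\omega\big((1+\lambda x+\lambda^2)^{-1}\big)=(1-\lambda^2)^{-1}$, one finds that the potential in the variable $x$ is regular, with
\[
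h(x)=\frac{1+\lambda_1\lambda_2}{(1+\lambda_1x+\lambda_1^2)(1-\lambda_2x+\lambda_2^2)} .
\]
Since $\lambda_i^2\le(1+c)^{-1}$, these potentials lie, up to additive constants, in one compact set $\cV$ when $\delta$ is small. They are convex, so by Lemma \ref{l:convex} the restriction to $\cI$ has an exponentially small effect. The results below therefore hold uniformly under \eqref{e:soft}, with no upper bound on $m/p$ or $n/p$. The map $\theta\mapsto1-\theta$ gives the same statements for the smallest eigenvalues.
\end{example}

\subsection{The conformal coordinate and the Airy law}

Define
\begin{equation}\label{e:zeta}
\zeta(x)=\operatorname{sgn}(x-2)\,\Big|\frac34\int_2^xh(y)\sqrt{|y^2-4|}\,dy\Big|^{2/3},\qquad \xi_i=N^{2/3}\zeta(x_i).
\end{equation}
This is the coordinate used in \cite{DGLM}. (For an ensemble on a larger interval, extend $\zeta$ beyond $\cI$ as any increasing function.) The function $\zeta$ is smooth near $2$, with
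\begin{equation}\label{e:zetaTaylor}
\zeta'(2)=h(2)^{2/3},\qquad \frac{\zeta''(2)}{\zeta'(2)}=\frac1{10}+\frac{4h'(2)}{5h(2)},
\end{equation}
and $\mu([x,2])=\frac2{3\pi}|\zeta(x)|^{3/2}$ for $|x|\le2$.

Fix $k\ge1$. Let $P_N^V$ be the law of $(\xi_1,\dots,\xi_k)$ under $\E^V$, and let $P_N$ be the corresponding law for the Gaussian ensemble on $\R$. Let $\A$ be the law of the negatives of the $k$ lowest eigenvalues of the stochastic Airy operator $-\frac{d^2}{dx^2}+x+\frac2{\sqrt\beta}b'(x)$ on the half-line, where $b$ is a Brownian motion. By \cite[Theorems 1.1 and 1.3]{RRV},
\begin{equation}\label{e:RRV}
P_N\to\A\ \text{ weakly},\qquad 1-F_\beta(s)=e^{-\frac23\beta s^{3/2}(1+o(1))}\quad(s\to\infty).
\end{equation}

Finally, consider the vector fields
\[
L_a=\sum_{i=1}^ks_i^a\,\frac{\partial}{\partial s_i},\qquad a=0,1,2,\dots
\]
A \textit{word} $W=L_{a_1}\cdots L_{a_l}$ has \textit{degree} $|W|=\sum_i(2a_i+1)$. We regard words as formal symbols, so that they make sense for all $k$ at once. Let $\cA_j$ be the span of the nonempty words of degree $j,j-3,j-6,\dots$ For instance, $\cA_1$, $\cA_2$ and $\cA_3$ are spanned by $\{L_0\}$, $\{L_0^2\}$ and $\{L_0^3,L_1\}$. For a distribution $T$ on $\R^k$, we define $TW$ by $(TW)(\varphi)=T(W\varphi)$.

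\section{Main results}\label{s:main}

In all statements, $\beta>0$ and $k$ are fixed and $V\in\cV$. The constants may depend on $\beta$, $k$, $\cV$ and the order of the expansion.

\begin{theorem}\label{t:main}
For every word $W$, the distribution $\A W$ is a finite signed measure with finite absolute moments of all orders. There are $U_j\in\cA_j$, which depend only on $\beta$ and $V$ and are bounded on $\cV$, such that for every $J\ge0$
\begin{equation}\label{e:main}
\Big\|P_N^V-\A-\sum_{j=1}^JN^{-j/3}\A U_j\Big\|_{\mathrm{TV}}\le CN^{-(J+1)/3}.
\end{equation}
\end{theorem}

The second result identifies the first three terms. Put
\[
\alpha=\frac1\beta-\frac12,\qquad \Theta(x)=\int_0^\infty\frac{dr}{1+rx+r^2},\qquad \gamma=\frac{\Theta+2\,\cT\log h}{h},
\]
so that $\Theta(2\cos\vartheta)=\vartheta/\sin\vartheta$. Define the constants
\begin{equation}\label{e:constants}
\gamma_0=(\zeta'\gamma)(2),\qquad \gamma_1=\frac{(\zeta'\gamma)'(2)}{\zeta'(2)},\qquad
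C_V=\frac1{h(2)^{2/3}}\Big(\frac3{20}+\frac{h'(2)}{5h(2)}\Big).
\end{equation}

\begin{theorem}\label{t:first}
Let $\widehat\xi_i=e^{\alpha\gamma_1/N}(\xi_i+\alpha\gamma_0N^{-1/3})$. In total variation, the law of $(\widehat\xi_1,\dots,\widehat\xi_k)$ equals
\[
\A-\frac{C_V}{\beta}N^{-2/3}\A L_0^2+\mathcal O(N^{-4/3}).
\]
In particular, uniformly in $s\in\R$,
\begin{equation}\label{e:first}
\PP(\widehat\xi_1\le s)=F_\beta(s)-\frac{C_V}\beta N^{-2/3}F_\beta''(s)+\mathcal O(N^{-4/3}).
\end{equation}
\end{theorem}

\begin{remark}
The rate of convergence of $\widehat\xi$ is thus exactly $N^{-2/3}$, unless $h'(2)/h(2)=-3/4$. For $\beta=2$ we have $\widehat\xi=\xi$, and in Example \ref{ex:Jacobi} the number $C_V/2$ is the constant $\widehat C_p$ of \cite{DGLM}. Hence the remainder in \eqref{e:DGLM} is in fact $\mathcal O(p^{-4/3})$.
\end{remark}

The third result returns to the usual linear scaling. Let $F_{\beta,k}$ be the distribution function of the $k$-th Airy$_\beta$ point.

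\begin{corollary}\label{c:linear}
The density $F_{\beta,k}'$ is a Schwartz function. There are polynomials $p_{j,l}$, which depend on $\beta$ and $V$ but not on $k$, such that for every $J$, uniformly in $s\in\R$,
\[
\PP\big(\zeta'(2)N^{2/3}(x_k-2)\le s\big)=F_{\beta,k}(s)+\sum_{j=1}^JN^{-j/3}\sum_{l=1}^jp_{j,l}(s)F^{(l)}_{\beta,k}(s)+\mathcal O(N^{-(J+1)/3}).
\]
\end{corollary}

\begin{remark}
For the Gaussian potential, \eqref{e:zetaTaylor} and \eqref{e:first} give
\[
\PP\big(N^{2/3}(x_1-2+\alpha/N)\le s\big)=F_\beta+N^{-2/3}\Big(\frac{s^2}{20}F_\beta'-\frac3{20\beta}F_\beta''\Big)+\mathcal O(N^{-1}).
\]
This agrees with the term proved in \cite{Bo1} for $\beta=2$ and predicted there for $\beta=1$. The expansions of \cite{Bo1} contain only even powers of $N^{-1/3}$. We make no claim about the vanishing of odd terms beyond Theorem \ref{t:first}.
\end{remark}

\section{Proofs of the main results}\label{s:proofs}

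From now on,
\[
\eps=N^{-1/3},\qquad \eta=N^{-1/12},\qquad B_N=(-N^{1/3},N^{1/3})^k .
\]
We first obtain the expansion with a weak error bound, in which each power of $\eps$ gains only a factor $\eta^{1/2}$. This suffices because the order is arbitrary.

\begin{definition}
A sequence $T=(T_N)$ of distributions on $B_N$ has \textit{order} $j$ if, for every word $W$ including the empty one, all large $N$ and all $\varphi\in C_c^\infty(B_N)$,
\[
|T_N(\eps^{|W|}W\varphi)|\le C_W\,\eta^{(j+|W|)/2}\|\varphi\|_\infty .
\]
\end{definition}

If $T$ has order $j$ and $A\in\cA_i$, then $\eps^iTA$ has order $j+i$, since $\eps\le\eta^{1/2}$. Let $\cS$ be the set of formal series $\sum_{j\ge1}\eps^jA_j$ with $A_j\in\cA_j$. It is closed under products and under multiplication by $\eps^3$, and $1+\cS$ is a group. For a series $U$, let $U^{\le J}$ be its truncation after $\eps^J$. When $T'$ has order $0$, we write
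\[
T\sim T'U\quad\text{if $T-T'U^{\le J}$ has order $J+1$ for every $J$.}
\]
Such relations can be composed, and they can be inverted when $U\in1+\cS$.

The next two propositions describe the two deformations and are proved in Section \ref{s:aux}. The series in them do not depend on $k$.

\begin{proposition}\label{p:potential}
The sequences $P_N$ and $P_N^V$ have order $0$. There is $U^V\in1+\cS$, with coefficients bounded on $\cV$, such that $P_N^V\sim P_NU^V$ uniformly on $\cV$.
\end{proposition}

\begin{proposition}\label{p:particle}
There is $H\in\cS$ such that $P_{N-1}\sim P_N(1+\eps^3H)$.
\end{proposition}

The third proposition is proved in Section \ref{s:coeff}. We write $\equiv$ for equality modulo $\eps^4$. Elements of $\cS$ commute modulo $\eps^4$. Put
\[
\Gamma_V=-\alpha\gamma_0\,\eps L_0-\beta^{-1}C_V\,\eps^2L_0^2-\alpha\gamma_1\,\eps^3L_1 .
\]

\begin{proposition}\label{p:coeff}
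We have $H\equiv\frac\eps3\,\partial_\eps\Gamma_{V_0}$ and $U^V\equiv\exp(\Gamma_V-\Gamma_{V_0})$.
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem \ref{t:main}}]
\textbf{Step 1: a quantity that is almost constant in $N$.} Replacing $N$ by $N-1$ replaces $\eps$ by $\eps(1-\eps^3)^{-1/3}$. We look for $Y=1+\sum_j\eps^jY_j$ such that
\begin{equation}\label{e:Y}
(1+\eps^3H(\eps))\,Y\big(\eps(1-\eps^3)^{-1/3}\big)=Y(\eps).
\end{equation}
In the coefficient of $\eps^{j+3}$, the term $Y_{j+3}$ cancels. What remains expresses $\frac j3Y_j$ through $Y_{j-3},Y_{j-6},\dots$ and the products $H_aY_b$ with $a\ge1$ and $a+b\in\{j,j-3,\dots\}$. By induction, \eqref{e:Y} has a solution $Y\in1+\cS$.

Put $Q_N^J=P_NY^{\le J}(N^{-1/3})$. By Proposition \ref{p:particle} and \eqref{e:Y}, the difference $Q_{N-1}^J-Q_N^J$ has order $J+1$.

\textbf{Step 2: passage to the limit.} Fix a word $W$ and $\varphi\in C_c^\infty(B_N)$. For every $N'>N$, the support of $\varphi$ lies in $B_{N'}$, so
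\[
|(Q^J_{N'-1}-Q^J_{N'})(W\varphi)|\le C(N')^{|W|/3-(J+1)/24}\|\varphi\|_\infty .
\]
By \eqref{e:RRV}, $Q_{N'}^J(W\varphi)\to\A(W\varphi)$ as $N'\to\infty$. For large $J$, summation over $N'$ gives
\[
|(\A-Q_N^J)(W\varphi)|\le CN^{1+|W|/3-(J+1)/24}\|\varphi\|_\infty .
\]
Moreover, $Q_N^J-Q_N^{J_0}$ has order $J_0+1$ for $J>J_0$. Choosing $J$ large in terms of $J_0$ and $W$, we obtain $\A\sim P_NY$. In particular, $\A$ has order $0$. With Proposition \ref{p:potential}, this gives
\begin{equation}\label{e:weak}
P_N^V\sim\A U,\qquad U=Y^{-1}U^V=1+\sum_{j\ge1}\eps^jU_j .
\end{equation}

\textbf{Step 3: the measures $\A W$.} Since $\A$ has order $0$, each $\A W$ is a locally finite measure whose variation on $\{|s|_\infty<R\}$ grows at most polynomially in $R$. We show by induction on the length of $W$ that its variation on $\{|s|_\infty>R\}$ decays faster than any power of $R$.

For the empty word, the upper tail is given by \eqref{e:RRV}. For the lower tail, apply the min--max principle to the stochastic Airy operator with $k$ fixed smooth test functions of disjoint supports. This bounds its $k$-th eigenvalue above by the maximum of $k$ Gaussian variables.

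Now suppose that the claim holds for $T=\A W$, and let $\varphi$ be supported in $\{R<|s|_\infty<3R\}$. Let $\varphi_t$ be the composition of $\varphi$ with the flow of $L_a$ at time $t$. Take $t=R^{-b}$ with $b>a$. For large $R$ and $u\le t$, the function $\varphi_u$ is supported in $\{R/2<|s|_\infty<4R\}$. Taylor's formula gives
\[
T(L_a\varphi)=\frac{T(\varphi_t)-T(\varphi)}t-\frac1t\int_0^t(t-u)\,(TL_a^2)(\varphi_u)\,du .
\]
Relative to $\|\varphi\|_\infty$, the first term decays faster than any power of $R$. The second is $\mathcal O(R^{c-b})$, where $c$ does not depend on $b$. As $b$ is arbitrary, the claim holds for $TL_a$.

By a cutoff argument, $(\A W)(\varphi)=\A(W\varphi)$ now holds for all smooth $\varphi$ with polynomially bounded derivatives. In particular, $\A W$ has total mass $0$ if $W$ is nonempty.

\textbf{Step 4: conclusion.} Truncate \eqref{e:weak} at $J'=8(J+1)$. The error on $B_N$ is $\mathcal O(\eps^{J+1})$ in total variation. By Step 3, the terms with $J<j\le J'$ are also $\mathcal O(\eps^{J+1})$, and each of $\A$ and $\A U_j$ is smaller than any power of $N$ outside $B_N$. Comparing total masses gives $P_N^V(\R^k\setminus B_N)=\mathcal O(\eps^{J+1})$. This proves \eqref{e:main}.
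\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c:linear}}]
Since $\A L_0^l$ has finite absolute moments for every $l$, so do all distributional derivatives of $F_{\beta,k}'$. Hence $F'_{\beta,k}$ is a Schwartz function. If the $k$-th marginal of $\A W$ has distribution function $G$, then that of $\A WL_a$ has distribution function $-s^aG'$. A word in $\cA_j$ has at most $j$ letters. Thus \eqref{e:main} gives an expansion of the required form for $\PP(\xi_k\le s)$.

For $|s|\le N^{1/3}$, evaluate this expansion at $\eps^{-2}\zeta\big(2+\eps^2s/\zeta'(2)\big)=s+\mathcal O(\eps^2s^2)$ and apply Taylor's formula. Each new derivative carries at least a factor $\eps^2$, and rapid decay makes the remainders uniform. For $|s|>N^{1/3}$, use the monotonicity of the left-hand side and the same decay.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:first}}]
Equation \eqref{e:Y} gives $\frac\eps3\partial_\eps Y+HY\equiv0$. By Proposition \ref{p:coeff}, it follows that $Y\equiv\exp(-\Gamma_{V_0})$ and $U\equiv\exp\Gamma_V$. On the other hand,
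\[
\varphi(\widehat\xi)=\big(e^{\alpha\gamma_0\eps L_0}e^{\alpha\gamma_1\eps^3L_1}\varphi\big)(\xi),
\]
where the exponentials are a translation and a dilation. Both preserve $\|\varphi\|_\infty$. Apply \eqref{e:main} with $J=3$, and expand the two flows by Taylor's formula. The remainders are $\mathcal O(\eps^4\|\varphi\|_\infty)$ because every $\A W$ is a finite measure. The resulting series is $1-\beta^{-1}C_V\eps^2L_0^2$ modulo $\eps^4$. Taking the first marginal gives \eqref{e:first}.
\end{proof}

\section{Loop equation analysis}\label{s:loop}

\subsection{The loop equation}

Let $M=\sum_i\delta_{x_i}$ and $\nu=M-N\mu$. For a smooth function $v$, put $X_v=\sum_{i=1}^Nv(x_i)\partial_{x_i}$. Suppose that $v$ is supported in the interior of $\cI$. Its flow preserves the order of the points, and a change of variables gives, for smooth $G$,
\begin{equation}\label{e:IBP}
\E^V[X_vG+S_vG]=0,\qquad S_v=\frac\beta2M^{\otimes2}(Dv)-\frac{\beta N}2M(V'v)+\alpha\beta M(v').
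\end{equation}
By \eqref{e:EL}, $\mu^{\otimes2}(Dv)=\mu(V'v)$. Therefore
\[
S_v=\beta N\nu(\Xi v)+\frac\beta2\nu^{\otimes2}(Dv)+\alpha\beta M(v'),\qquad \Xi v=\int Dv(\cdot,y)\,\mu(dy)-\frac12V'v .
\]
Write $\Xi_0$ for this operator when $V=V_0$. The product rule for divided differences and the identity $\Xi_0h=-V'/2$ from Lemma \ref{l:Cheb}(a) give $\Xi v=\Xi_0(hv)$.

Fix a smooth cutoff $\chi$ that equals $1$ on $\cI'$ and is supported in the interior of $\cI$. For $f\in C^\infty(\cI)$, set
\[
g=\cG f:=\frac{2\chi\,\cT f}h,\qquad e=\Xi g+f-\omega(f).
\]
By Lemma \ref{l:Cheb}(a), $e$ vanishes on $\cI'$. With $v=g$, equation \eqref{e:IBP} becomes
\begin{equation}\label{e:loop}
\E^V[\nu(f)G]=\E^V\Big[\Big(\frac\alpha NM(g')+\frac1{2N}\nu^{\otimes2}(Dg)+\nu(e)\Big)G\Big]+\frac1{\beta N}\E^V[X_gG].
\end{equation}

\subsection{An exact equation for the spiked Gaussian ensemble}

Put $N_\beta=\beta N/2$. Let $\mathbf T$ be the symmetric tridiagonal matrix with independent entries $\mathbf T_{ii}\sim\mathcal N(0,1/N_\beta)$ and $\mathbf T_{i,i+1}\sim\chi_{\beta(N-i)}/\sqrt{\beta N}$. By \cite{DE}, its eigenvalues $x_i$ form the Gaussian ensemble on $\R$. The squared first components $w_i$ of its eigenvectors are independent of the eigenvalues and have the Dirichlet$(\beta/2,\dots,\beta/2)$ law.

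For $r\ge0$, let $\E_r$ refer to the pair $(x,w)$ for the matrix $\mathbf T-re_1e_1^\top$. Its upper left entry is $\sum_iw_ix_i$. The law of $(x,w)$ under $\E_r$ therefore has density
\begin{equation}\label{e:tilt}
\exp\Big(-N_\beta r\sum_iw_ix_i-N_\beta r^2/2\Big)
\end{equation}
with respect to its law under $\E_0$.

\begin{lemma}\label{l:Volterra}
Let $\Phi$ be a smooth, compactly supported function of $(x_1,\dots,x_k)$. Then
\begin{equation}\label{e:Volterra}
\partial_r\E_r\Phi=-\frac1N\int_0^{N_\beta}\E_{(1-t/N_\beta)r}\big[X_{K_{t,r}}\Phi\big]\,dt,
\end{equation}
where
\[
K_{t,r}(x)=\Big(1-\frac t{N_\beta}\Big)^{N_\beta-1}\exp\Big(-trx-tr^2+\frac{t^2r^2}{2N_\beta}\Big).
\]
\end{lemma}

\begin{proof}
First-order perturbation theory gives $\partial_r\E_r\Phi=-\sum_i\E_r[w_i\partial_i\Phi]$. Weighting the Dirichlet law by $Nw_i$ raises its $i$-th parameter by one. The result is the law of $be_i+(1-b)w$, where $b\sim\mathrm{Beta}(1,N_\beta)$ is independent of $w$; this is the identity behind Sethuraman's construction \cite{Se}.

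Make this substitution in \eqref{e:tilt}, and write $b=t/N_\beta$. We obtain the density \eqref{e:tilt} with parameter $(1-b)r$, multiplied by $\exp(-trx_i-tr^2+t^2r^2/(2N_\beta))$. The variable $t$ has density $(1-t/N_\beta)^{N_\beta-1}$. Summation over $i$ gives \eqref{e:Volterra}.
\end{proof}

\subsection{Integration by parts at the edge}

Moving all the points costs a factor $N$ in \eqref{e:IBP}. The next lemma shows that moving only the points near the edge costs less. This gain is what makes the expansions asymptotic for merely bounded test functions.

\begin{lemma}\label{l:edge}
Let $\Phi$ be a smooth function of $(x_1,\dots,x_k)$ supported in $[2-\eta/2,2+\eta/2]^k$. Let $v_1,\dots,v_l$ satisfy $|v_i^{(j)}|\le\eta^{a_i-j}$ on $[2-\eta,2+\eta]$ for $j\le l+3$. Then, for $\E=\E^V$ or $\E=\E_r$, uniformly in $V\in\cV$ and $r\ge0$,
\begin{equation}\label{e:edge}
|\E[X_{v_1}\cdots X_{v_l}\Phi]|\le C\|\Phi\|_\infty\prod_{i=1}^lN\eta^{a_i+1/2}.
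\end{equation}
For $\E=\E^V$, one may insert a factor $G=\nu(f_1)\cdots\nu(f_d)$ on the left, at the cost of $\prod_iN^{2/3}\|f_i\|_{C^{l+1}}$ on the right. If some $f_i$ vanishes on $\cI'$, there is a further factor $e^{-cN}$.
\end{lemma}

\begin{proof}
By scaling and a cutoff, we may assume that $a_i=0$ and that each $v_i$ is supported in $[2-\eta,2+\eta]$. Put $\Lambda=N\eta^{1/2}$. By \eqref{e:IBP},
\begin{equation}\label{e:adjoint}
\E[G\,X_{v_1}\cdots X_{v_l}\Phi]=(-1)^l\,\E\big[\Phi\,(X_{v_l}+S_{v_l})\cdots(X_{v_1}+S_{v_1})G\big].
\end{equation}
We claim that, for fields $u_i$ and $v$ taken among the $v_i$, and for every $q<\infty$,
\begin{equation}\label{e:score}
\|X_{u_1}\cdots X_{u_{j-1}}S_v\|_{L^q}\le C\Lambda^j .
\end{equation}
The left-hand side is always at most $CN^2\eta^{-j}$, which proves \eqref{e:score} for $j\ge3$. For $j=2$,
\[
X_uS_v=\frac\beta2M^{\otimes2}\big(D(uv')-Du\,Dv\big)-\frac{\beta N}2M\big(u(V'v)'\big)+\alpha\beta M(uv'').
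\]
Outside an event of exponentially small probability, Lemma \ref{l:apriori} allows us to replace $M$ by $N\mu$ with error $\mathcal O(N^{5/3}\eta^{-3})=\mathcal O(\Lambda^2)$. The term of order $N^2$ is then
\[
-\frac{\beta N^2}2\big(\mu^{\otimes2}(Du\,Dv)+\mu(V''uv)\big).
\]
The interval $[2-\eta,2]$ has $\mu$-mass $\mathcal O(\eta^{3/2})$. For $x$ in this interval,
\[
\int|Du\,Dv|(x,y)\,\mu(dy)\le C\int\max(\eta,|x-y|)^{-2}\mu(dy)\le C\eta^{-1/2}.
\]
So the term of order $N^2$ is $\mathcal O(N^2\eta)$, as required. For $j=1$ and even $q$, \eqref{e:IBP} gives
\[
\E S_v^q=-(q-1)\E[S_v^{q-2}X_vS_v]\le(q-1)\|S_v\|_{L^q}^{q-2}\|X_vS_v\|_{L^{q/2}},
\]
and the claim follows from the case $j=2$.

Under $\E_r$, let the fields act on $x$ with $w$ fixed. By interlacing, passing from $\mathbf T$ to the spiked matrix changes $X_uS_v$ by $\mathcal O(N\eta^{-3})$. Lemmas \ref{l:apriori} and \ref{l:convex} apply to $\mathbf T$. By \eqref{e:tilt}, $S_v$ acquires the extra term $-N_\beta r\sum_iw_iv(x_i)$. We have
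\[
(1+r)^2\sum_{x_i\ge1}w_i\le\sum_iw_i(x_i+r)^2=\mathbf T_{11}^2+\mathbf T_{12}^2,
\]
and the right-hand side has bounded moments. For $j\ge2$, the extra term therefore contributes $\mathcal O(N\eta^{1-j})$ to \eqref{e:score}. The case $j=1$ follows as before.

Finally, under $\E^V$, Lemma \ref{l:apriori} gives $\|\nu(f)\|_{L^q}\le CN^{2/3}\|f\|_{C^1}$. For $j\ge1$,
\[
|X_{u_1}\cdots X_{u_j}\nu(f)|\le CN\eta^{1-j}\|f\|_{C^j}\le CN^{2/3}\Lambda^j\|f\|_{C^j}.
\]
If $f$ vanishes on $\cI'$, then $X_u\nu(f)=0$, and $\nu(f)=0$ outside an event of exponentially small probability. H\"older's inequality in \eqref{e:adjoint} completes the proof.
\end{proof}

A smooth function $R$ of $l$ variables is a rapidly convergent sum of tensor products, for instance through the Fourier series of an extension. We define $X_R$ by linearity from $X_{v_1\otimes\dots\otimes v_l}=X_{v_1}\cdots X_{v_l}$. The bounds of Lemma \ref{l:edge} are multilinear and involve finitely many derivatives. They therefore extend to smooth kernels, jointly in the $f_i$ and the $v_i$.

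By a \textit{chart} we mean a smooth function $z$ on a fixed neighborhood of $2$ with $z'\ge c>0$ and $z(2)=\mathcal O(1/N)$. Charts and kernels may depend on $N$ through an asymptotic series in $1/N$ that is valid in $C^\infty$. For $\varphi\in C_c^\infty(B_N)$, put $\Phi=\varphi(N^{2/3}z(x_1),\dots,N^{2/3}z(x_k))$ and $P(\varphi)=\E\Phi$.

\begin{lemma}\label{l:convert}
The sequence $P$ has order $0$. For a kernel $R$ in $l\ge1$ variables, the functional $\varphi\mapsto N^{-l}\E[X_R\Phi]$ is $\sim P\widehat R$. Here $\widehat R\in\cS$ is obtained from the substitutions
\begin{equation}\label{e:substitute}
\frac1N\mapsto\eps^3,\qquad \frac1NX_v\mapsto\sum_{a\ge0}c_a\,\eps^{2a+1}L_a,
\end{equation}
where $\sum_ac_ay^a$ is the Taylor series of $(z'v)\circ z^{-1}$ at $0$. The bounds are uniform over bounded families of charts and kernels.
\end{lemma}

\begin{proof}
The function $\Phi$ is supported where $|x_i-2|\le CN^{-1/3}$ for $i\le k$. The action of $\eps^{2a+1}L_a$ on $\varphi$ is that of $N^{-1}X_{z^a/z'}$ on $\Phi$. By Lemma \ref{l:edge}, each such factor contributes $\eta^{a+1/2}$. The same bound holds for a Taylor remainder that vanishes to order $a$ at $z=0$. Both assertions follow.
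\end{proof}

\section{Proofs of auxiliary results}\label{s:aux}

Both deformations are integrated by the following lemma.

\begin{lemma}\label{l:integrate}
Let $P_t$, $t\in[0,1]$, be weakly continuous in $t$ and of order $0$, uniformly in $t$. Suppose that $\partial_tP_t\sim P_tH_t$ uniformly on $(0,1)$, where $H_t\in\cS$ has bounded continuous coefficients. Let $\mathcal U_t$ solve $\partial_t\mathcal U_t=-H_t\mathcal U_t$ with $\mathcal U_1=1$. Then $\mathcal U_0\in1+\cS$ and $P_1\sim P_0\,\mathcal U_0$.
\end{lemma}

\begin{proof}
Since $H_t$ has no constant term, the equation is solved degree by degree. The derivative $\partial_t(P_t\,\mathcal U_t^{\le J})$ has order $J+1$ uniformly in $t$. It remains to integrate over $t$.
\end{proof}

\subsection{Proof of Proposition \ref{p:potential}}

The statements about order $0$ are part of Lemma \ref{l:convert}. Put $f=V-V_0$ and $V_t=V_0+tf$. These potentials are regular, with $h_t=1-t+th$, and they range over a compact set. Write $\E=\E^{V_t}$. For a fixed function $\Phi$,
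\[
\partial_t\E\Phi=-N_\beta\operatorname{Cov}(\nu(f),\Phi).
\]

\textbf{Expansion of the covariance.} We say that
\[
N^{-\kappa}\,\E[\nu(f_1)\cdots\nu(f_d)\,X_{v_1}\cdots X_{v_l}\Phi],
\]
or its extension to a smooth kernel, has \textit{type} $(\kappa,d,l)$. If $d\ge1$, apply \eqref{e:loop} to $\nu(f_1)$. Use $M=N\mu+\nu$ and $X_g\nu(f_i)=N\mu(gf_i')+\nu(gf_i')$. The term containing $\nu(e)$ is exponentially small by Lemma \ref{l:edge}. The other terms have the types
\[
(\kappa,d-1,l),\quad(\kappa,d-2,l),\quad(\kappa+1,d,l),\quad(\kappa+1,d\pm1,l),\quad(\kappa+1,d-1,l+1).
\]
By Lemma \ref{l:edge}, a term of type $(\kappa,d,l)$ is $N^{-\kappa+2d/3+l}$ times a sequence of order $0$. Each replacement lowers this exponent by at least $1/3$. After sufficiently many replacements, all terms with $d\ge1$ therefore have any prescribed order. Only finitely many terms arise for each $\kappa$.

We start from $\E[\nu(f)\Phi]$, of type $(0,1,0)$. The inequality $2l+d\le\kappa+1$ is preserved by every replacement. The terms with $d=l=0$ are scalar multiples of $\E\Phi$. The same procedure with $\Phi=1$ shows that these scalars form the expansion of $\E\nu(f)$, so they cancel in the covariance. We obtain the asymptotic expansion
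\begin{equation}\label{e:generator}
\partial_t\E\Phi\sim\E[X_{u_t}\Phi]+\sum_{\kappa\ge2}\ \sum_{1\le l\le(\kappa+1)/2}N^{1-\kappa}\,\E[X_{R_{\kappa,l}}\Phi],\qquad u_t=-\tfrac12\cG f .
\end{equation}
The kernels $R_{\kappa,l}$ are smooth, continuous in $t$, bounded on $\cV$, and independent of $N$ and $k$.

\textbf{Removal of the leading term.} Let $\zeta_t$ be the coordinate \eqref{e:zeta} of $V_t$, and write $\mu_t(x)$ for the equilibrium density. Lemma \ref{l:Cheb}(c) gives
\begin{equation}\label{e:continuity}
\partial_t\mu_t([x,2])=u_t(x)\mu_t(x),\qquad|x|<2 .
\end{equation}
Hence $\partial_t\zeta_t+u_t\zeta_t'$ vanishes on $(-2,2)$, and so it vanishes to infinite order at $2$. Now build $\Phi$ from $\varphi$ with the chart $\zeta_t$. The $t$-derivative of the chart and the first term of \eqref{e:generator} combine into a field that is flat at $2$. By Lemma \ref{l:edge}, its contribution has every order.

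All other terms have $l\le\kappa-1$. Lemma \ref{l:convert} therefore gives $\partial_tP_N^{V_t}\sim P_N^{V_t}H_t$ with $H_t\in\cS$. Lemma \ref{l:integrate} yields $P_N^V\sim P_N^{V_0}U^V$.

It remains to compare $P_N^{V_0}$, defined on $\cI$, with $P_N$. For both laws, \eqref{e:adjoint} holds with $G=1$ and the same polynomially bounded weight. The two ensembles are exponentially close in total variation by Lemma \ref{l:convex}. Thus $P_N^{V_0}-P_N$ has every order. \qed

\subsection{Proof of Proposition \ref{p:particle}}

\textbf{Iteration of the Volterra equation.} In \eqref{e:Volterra}, insert
\[
\E_{(1-t/N_\beta)r}=\E_r-\frac{tr}{N_\beta}\int_0^1(\partial_r\E)_{(1-\sigma t/N_\beta)r}\,d\sigma,
\]
and apply \eqref{e:Volterra} to the derivative. After $l$ steps,
\begin{equation}\label{e:iterate}
\partial_r\E_r\Phi=\sum_{j=1}^lN^{1-2j}\,\E_r[X_{R_j}\Phi]+\mathrm{Rem}_l,
\end{equation}
where
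\[
R_j=-\Big(\frac2\beta\Big)^{j-1}\int\Big(\prod_{i<j}t_ir_i\Big)K_{t_j,r_j}\otimes\dots\otimes K_{t_1,r_1}\,dt\,d\sigma .
\]
The integral runs over $t\in[0,N_\beta]^j$ and $\sigma\in[0,1]^{j-1}$, with $r_1=r$ and $r_{i+1}=(1-\sigma_it_i/N_\beta)r_i$. The remainder is the term $j=l+1$, with $\E_r$ replaced under the integral by $\E_{(1-t_j/N_\beta)r_j}$.

For $x\ge0$ and $N_\beta\ge2$, we have
\[
|\partial_x^aK_{t,r}(x)|\le(tr)^ae^{-t(1+r^2)/2}.
\]
By Lemma \ref{l:edge}, $(1+r)^2\,\mathrm{Rem}_l$ therefore has order $l+1$, uniformly in $r$.

The same bound shows that the region where some $t_i$ exceeds $N_\beta/2$ contributes $\mathcal O(e^{-cN})$ to $(1+r)^2R_j$. In the remaining region, $r_i\ge2^{-j}r$, and we expand the integrand in $1/N_\beta$. Its derivatives in $1/N_\beta$ and in the spatial variables near $2$ are bounded by a polynomial in the numbers $t_i(1+r^2)$, multiplied by $\exp(-c\sum_it_i(1+r^2))$. Consequently, $(1+r)^2R_j$ has an asymptotic expansion in $1/N$, in $C^\infty$ near $2$ and uniformly in $r$. With $q=1+rx+r^2$, we have
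\[
K_{t,r}=e^{-tq}\Big(1+\frac{t+t^2(r^2-1)/2}{N_\beta}+\cdots\Big),
\]
and integration gives
\begin{equation}\label{e:R12}
R_1=-\frac1q-\frac2{\beta N}\,\frac{r\,\partial_rq}{q^3}+\mathcal O(N^{-2}),\qquad
R_2=-\frac{2r}\beta\,q^{-1}\otimes q^{-2}+\mathcal O(N^{-1}).
\end{equation}

\textbf{A moving chart.} In this proof $\zeta$ is the Gaussian coordinate. For $x=2\cos\vartheta$, we have $\mu_0([x,2])=(\vartheta-\sin\vartheta\cos\vartheta)/\pi$. It follows, first for $x<2$ and then near $2$ by analyticity, that
\begin{equation}\label{e:scaling}
\frac x2\zeta'-\frac23\zeta=\Theta\zeta'.
\end{equation}
We can therefore write
\begin{equation}\label{e:rho}
(1-N^{-1})^{2/3}\,\zeta\big(x(1-N^{-1})^{-1/2}\big)=\zeta+N^{-1}\Theta\zeta'+N^{-2}\rho_N,
\end{equation}
where $\rho_N$ is smooth in $(x,1/N)$. Define the charts
\[
z_r=\zeta+N^{-1}\Theta_r\zeta'+N^{-2}\frac r{1+r}\,\rho_N,\qquad \Theta_r(x)=\int_0^r\frac{dr'}{1+r'x+r'^2},
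\]
and let $P^{(r)}$ be the functional associated with $\E_r$ and $z_r$. Then $P^{(0)}=P_N$.

As $r\to\infty$, the top $N-1$ eigenvalues of the spiked matrix converge to those of $\mathbf T$ with its first row and column deleted. After multiplication by $(1-N^{-1})^{-1/2}$, this minor is the model of size $N-1$. By \eqref{e:rho}, $P^{(r)}\to P_{N-1}$.

In $\partial_rP^{(r)}$, the motion of the chart and the term $j=1$ of \eqref{e:iterate} combine into a single field. Its velocity in the chart is
\begin{equation}\label{e:velocity}
\partial_rz_r+\frac{z_r'R_1}N=\frac1{N^2}\Big[\frac{\rho_\infty}{(1+r)^2}-\frac{(\Theta_r\zeta')'}q-\frac2\beta\,\zeta'\,\frac{r\,\partial_rq}{q^3}\Big]+\mathcal O\Big(\frac{N^{-3}}{(1+r)^2}\Big).
\end{equation}
The terms of order $1/N$ have cancelled. Every term with $j$ fields now carries at least $j+1$ powers of $1/N$. Put $t=r/(1+r)$, so that $dr/dt=(1+r)^2$. Lemma \ref{l:convert} gives $\partial_tP^{(r)}\sim P^{(r)}\eps^3\widetilde H_t$, where $\widetilde H_t\in\cS$ has bounded coefficients. Lemma \ref{l:integrate} proves the proposition, with $H\equiv\int_0^1\widetilde H_t\,dt$. \qed

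\section{Computation of the correction term}\label{s:coeff}

In this section we prove Proposition \ref{p:coeff}. By \eqref{e:substitute}, a term with $l$ fields and prefactor $N^{-\kappa}$ has degree at least $3\kappa-2l$ in $\eps$. Modulo $\eps^4$, only two kinds of terms therefore contribute to $\widetilde H_t$ and $H_t$. One field with prefactor $N^{-1}$ gives $\eps L_0$ and $\eps^3L_1$. Two fields with prefactor $N^{-2}$ give $\eps^2L_0^2$.

\textbf{The series $H$.} By \eqref{e:R12}, the coefficient of $\eps^2L_0^2$ is
\[
-\frac2\beta\int_0^\infty\frac{r\,dr}{(1+r)^6}=-\frac1{10\beta}.
\]
Let $\ell$ be the integral over $r\ge0$ of the bracket in \eqref{e:velocity}. The substitution $r\mapsto1/r$ preserves the measure $dr/q$ and sends $\Theta_r$ to $\Theta-\Theta_r$. It also shows that $\int r^2q^{-2}dr=\int q^{-2}dr$. Hence
\[
\int_0^\infty\frac{(\Theta_r\zeta')'}q\,dr=\frac12\Theta(\Theta\zeta')',\qquad
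\int_0^\infty\frac{r\,\partial_rq}{q^3}\,dr=\frac12\int_0^\infty\frac{dr}{q^2}=\frac14(x\Theta)' .
\]
Put $\mathcal D=\frac x2\partial_x-\frac23$. The left-hand side of \eqref{e:rho} is $(1-N^{-1})^{-\mathcal D}\zeta$. By \eqref{e:scaling},
\[
\rho_\infty=\frac12(\mathcal D^2+\mathcal D)\zeta=\frac12\Theta(\Theta\zeta')'+\frac14\zeta'(x\Theta)' .
\]
Thus $\ell=-\frac\alpha2\zeta'(x\Theta)'$. With $y=x-2$, we have $\Theta=1-y/6+y^2/30+\cdots$ and $\zeta'=1+y/10+\cdots$. This gives $\ell=-\alpha/3+\alpha y/15+\cdots$, and so
\[
H\equiv-\frac\alpha3\,\eps L_0-\frac1{10\beta}\,\eps^2L_0^2+\frac\alpha{15}\,\eps^3L_1 .
\]
For $V_0$, the constants \eqref{e:constants} are $\gamma_0=1$, $\gamma_1=-1/15$ and $C_{V_0}=3/20$. Hence $H\equiv\frac\eps3\partial_\eps\Gamma_{V_0}$.

\textbf{The second-order part of $U^V$.} We have $U^V\equiv\exp\int_0^1H_t\,dt$. In the recursion leading to \eqref{e:generator}, the type $(3,0,2)$ is reached only along $(0,1,0)\to(1,2,0)\to(2,1,1)\to(3,0,2)$. Therefore
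\[
R_{3,2}=-\frac1{4\beta}(\cG\otimes\cG)Dg,\qquad g=-2u_t .
\]
By \eqref{e:continuity}, $u_t(\pm2)=0$. Write $\zeta_t=c\,(y+dy^2+\cdots)$, where $c=h_t(2)^{2/3}$. By Lemma \ref{l:Cheb}(d) and \eqref{e:substitute}, the coefficient of $\eps^2L_0^2$ in $H_t$ is
\[
\frac{2u_t''(2)-u_t'(2)}{8\beta c}.
\]
The Taylor series of $u_t$ at $2$ is that of $-\partial_t\zeta_t/\zeta_t'$. Thus $u_t'(2)=-\dot c/c$ and $u_t''(2)=2(d\dot c/c-\dot d)$, where dots denote $t$-derivatives. By \eqref{e:zetaTaylor}, the coefficient equals
\[
-\frac1\beta\,\partial_t\frac{1+4d}{8c}=-\frac1\beta\,\partial_tC_{V_t},
\]
as required.

\textbf{The first-order part of $U^V$.} We identify the integral of $R_{2,1}$ by testing \eqref{e:generator} on a linear statistic. The recursion with $\Phi=1$ gives
\[
\E^V\nu(F)=\alpha\,\mu\big((\cG F)'\big)+\mathcal O(N^{-1}).
\]
Suppose that $F(-2)=0$ and that $F'$ is supported in $(-2,2)$. We have $\omega(F)=\mu_0(\Theta F')$, and Lemma \ref{l:Cheb}(b) gives
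\begin{equation}\label{e:mean}
\mu\big((\cG F)'\big)=2\mu_0\big((\cT F)'\big)-2\mu_0\big((\log h)'\,\cT F\big)=\frac12F(2)-\mu(\gamma F').
\end{equation}

Take $F_t=\psi\circ\zeta_t$, where $\psi'$ is supported in a small interval $(-c_0,0)$ and $\psi$ vanishes to the left of it. Then $\partial_tF_t+u_tF_t'=0$, and neither $\mu_t(F_t)$ nor $F_t(2)$ depends on $t$. The recursion also applies to $\Phi=M(F_t)$, because all derivatives $X_{v_1}\cdots X_{v_l}\Phi$ are bounded by $CN$. It gives
\[
\partial_t\,\E^{V_t}M(F_t)=\mu_t(R_{2,1}F_t')+o(1).
\]
Integrate over $t$, let $N\to\infty$, and compare with \eqref{e:mean}. Near $0$, the image of $\mu_t$ under $\zeta_t$ does not depend on $t$. Since $\psi'$ is arbitrary, on $(-c_0,0)$ we obtain
\[
\int_0^1(\zeta_t'R_{2,1})\circ\zeta_t^{-1}\,dt=-\alpha\Big[(\zeta'\gamma)\circ\zeta^{-1}\Big]_{V_0}^{V}.
\]
Both sides are smooth at $0$, so their Taylor series agree. By \eqref{e:substitute} and \eqref{e:constants}, the coefficients of $\eps L_0$ and $\eps^3L_1$ in $\int_0^1H_t\,dt$ are those of $\Gamma_V-\Gamma_{V_0}$. This proves Proposition \ref{p:coeff}. \qed

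\section{Conclusion}\label{s:conclusion}

For smooth regular one-cut potentials and fixed $\beta>0$, edge universality holds to all orders. The Airy$_\beta$ law generates every term of the expansion, and the potential enters only through the coefficients of a differential operator. The second derivative in \eqref{e:DGLM} is forced by this structure, since $L_0^2$ is the only word of degree two.

We mention three open problems. The first is the multi-cut case, where the fluctuating number of points in each cut should make the coefficients oscillate with $N$. The second is to decide for which potentials all odd powers of $N^{-1/3}$ can be removed by a change of scale. The third is uniformity as the opposite edge turns from soft to hard, which would weaken condition \eqref{e:soft}.

\appendix
\section{Technical results}

\begin{lemma}\label{l:Cheb}
Let $f,g\in C^\infty(\cI)$.
\begin{itemize}
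\item[(a)] $\Xi_0\cT f=-\frac12(f-\omega(f))$ and $\mu_0(\cT f)=\frac12\omega(xf)$.
\item[(b)] $\mu_0(g'\,\cT f)=\mu_0(f'\,\cT g)$ and $2\mu_0((\cT f)')=\frac12(f(2)+f(-2))-\omega(f)$.
\item[(c)] If $\omega(f')=\omega(xf')=0$, then $\int_x^2\cT(f')\,d\mu_0=-\frac{\sqrt{4-x^2}}{2\pi}\,\cT f(x)$ for $|x|\le2$.
\item[(d)] $((\cT\otimes\cT)Dg)(2,2)=\frac18g''(2)-\frac1{16}g'(2)+\frac1{64}(g(2)-g(-2))$.
\end{itemize}
\end{lemma}

\begin{proof}
By density it suffices to consider polynomials. For $x=2\cos\vartheta$, let $\mathsf t_j=2\cos j\vartheta$ and $\mathsf u_{j-1}=\sin j\vartheta/\sin\vartheta$. The $\mathsf u_j$ are orthonormal for $\mu_0$, and for $j\ge1$
\[
\cT\mathsf t_j=\mathsf u_{j-1},\qquad \Xi_0\mathsf u_{j-1}=-\tfrac12\mathsf t_j,\qquad \mathsf t_j'=j\,\mathsf u_{j-1},\qquad \mu_0(\mathsf u_{j-1}')=\mathbf 1_{\{j\text{ even}\}} .
\]
These give (a) and (b). For (c), take $f'=\mathsf t_j$ with $j\ge2$, so that $f=\mathsf t_{j+1}/(j+1)-\mathsf t_{j-1}/(j-1)$. Both sides then equal
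\[
\frac1\pi\Big(\frac{\sin(j-1)\vartheta}{j-1}-\frac{\sin(j+1)\vartheta}{j+1}\Big).
\]
For (d), use the generating function $g(x)=(w-x)^{-1}$ with $w$ large. Then $Dg=g\otimes g$ and $\cT g=g/\sqrt{w^2-4}$. The left-hand side is $(w-2)^{-3}(w+2)^{-1}$, and the right-hand side is its partial fraction decomposition.
\end{proof}

The next lemma is standard; see \cite{BG,CHM}. We include the proof because we need uniformity in $V$.

\begin{lemma}\label{l:apriori}
Uniformly in $V\in\cV$, the following hold with probability at least $1-Ce^{-cN}$: all points lie in $\cI'$, and $|\nu(f)|\le N^{2/3}\|f'\|_\infty$ for all Lipschitz $f$.
\end{lemma}

\begin{proof}
The function $\mathcal P(z)=\int\log|z-y|\,\mu(dy)$ is Lipschitz on $\mathbb C$. By \eqref{e:EL}, $V-2\mathcal P$ equals a constant plus a function $\Omega\ge0$. This function vanishes on $[-2,2]$ and is at least $c>0$ outside $\cI'$.

Let $\widetilde\nu$ be obtained from $\nu$ by spreading each atom over a circle of radius $1/N$. Let $\mathcal E=-\iint\log|z-z'|\,d\widetilde\nu\,d\widetilde\nu$, and put $E_V=\mu(V-\mathcal P)$. By subharmonicity of the logarithm,
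\[
-\sum_{i\ne j}\log|x_i-x_j|+NM(V)\ge N^2E_V+\mathcal E-CN\log N .
\]
Jensen's inequality with respect to $\mu^{\otimes N}$ gives $\log Z\ge-\frac\beta2N^2E_V-CN\log N$. Hence $\mathcal E\le N^{5/4}$ outside an event of probability $Ce^{-cN^{5/4}}$. Extend $f-f(0)$ to a compactly supported Lipschitz function on $\mathbb C$. The Cauchy--Schwarz inequality for the Dirichlet energy then gives $|\nu(f)|\le C(\sqrt{\mathcal E}+1)\|f'\|_\infty$. This proves the second assertion.

For the first assertion, label the points at random and condition on all but one. Assume that these $N-1$ points satisfy the bound just proved, up to a constant factor. Replacing $|x-y|$ by $\max(|x-y|,N^{-1/6})$ shows that
\[
\sum_j\log|x-x_j|\le N\mathcal P(x)+CN^{5/6}.
\]
Bound the conditional normalizing constant from below by Jensen's inequality with respect to $\mu$, using $\sum_j\mathcal P(x_j)=N\mu(\mathcal P)+\mathcal O(N^{2/3})$. The conditional density of the last point is then at most $\exp(-N_\beta\Omega(x)+CN^{5/6})$. A union bound completes the proof.
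\end{proof}

\begin{lemma}\label{l:convex}
Let $V$ be smooth and convex on an open interval containing $\cI$, and let it tend to $+\infty$ at both ends. Suppose that $V|_{\cI}\in\cV$. Then the ensemble on the larger interval lies in $\cI$ with probability at least $1-Ce^{-cN}$, where $c$ and $C$ depend only on $\beta$ and $\cV$.
\end{lemma}

\begin{proof}
The density of the ordered points is log-concave. By Pr\'ekopa's theorem, so is $G(t)=\PP(\max_i|x_i|\le2+t)$. Lemma \ref{l:apriori} gives $\log G(\delta)-\log G(\delta/2)\le Ce^{-cN}$. By concavity,
\[
\log G(e^{cN/2})-\log G(\delta)\le Ce^{-cN/2}.
\]
Integration by parts along $X_x$ gives $\E M(xV')=N-1+2/\beta$. By \eqref{e:EL}, $\pm V'(\pm2)\ge1/2$, so convexity gives $xV'(x)\ge|x|/2-C$. Thus $\E\max_i|x_i|\le CN$, and $G(e^{cN/2})\ge1-CNe^{-cN/2}$. The two bounds together prove the lemma.
\end{proof}

\end{document}
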